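# The Price of Safe Interruptibility for Decentralized Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Mhamdi, Guerraoui, Hendrikx and Maurer make independent learners safely interruptible by discarding every step in which some agent was interrupted. If $m$ agents obey independently with probability $\theta$, as little as a fraction $(1-\theta)^m$ of the data survives. We determine how much of this exponential loss is unavoidable when $\theta$ is fixed, the operator is adversarial, and the goal is an $\varepsilon$-correlated equilibrium of an unknown matrix game with rewards in $[0,1]$.

In general-sum games with a fixed number $k\ge3$ of actions and fixed $\varepsilon<\min\{\theta,1-1/(k-1)\}$, the optimal learning time is $\exp(m\,\mathrm{KL}(\varepsilon\|\theta)+o(m))$. Interruptions thus turn a polynomial problem into an exponential one. In games with a common reward, the optimal exponent stops growing with $m$. Up to explicit error terms, it saturates at
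$$\frac1\varepsilon\max_{0<p<\theta}\frac{\mathrm{KL}(p\|\theta)}{\log(1/p)}.$$

The lower bounds hold even for centralized learners. The upper bounds are achieved by independent learners that receive a generalized one-bit pruning signal and, in the common-reward case, a public random number. If the interruption action is fixed, the common-reward exponent is also that of $\varepsilon$-Nash equilibria.

## 1 Introduction

An operator who trains a learning agent must be able to override it without corrupting what it learns. Orseau and Armstrong [1] called this requirement *safe interruptibility*. In their model an agent obeys an interruption with a probability $\theta<1$, which leaves it some room to explore.

El Mhamdi, Guerraoui, Hendrikx and Maurer [2] extended the model to $m$ agents that are interrupted independently. They showed that one agent's interruptions can bias what another learns, and they removed this bias by *pruning* all steps in which anyone was interrupted. They also noted that their exploration schedules are slow, and asked for mechanisms that use data more efficiently. This paper determines, for equilibrium learning, how far any mechanism can improve on pruning.

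### Example of a warehouse

Consider $m$ robots that learn to share a warehouse. Each has a stop button, and a cautious supervisor keeps all the buttons pressed. Pruning waits for a step in which *every* robot ignores its button. This takes $(1-\theta)^{-m}$ steps on average.

The robots might hope to learn from the other steps as well. If each robot has its own reward, this hope is limited. A robot that is stopped a fraction $p$ of the time can have regret $p$. So an $\varepsilon$-equilibrium may require all but about $\varepsilon m$ robots to move, and their rewards in such dense traffic may be unrelated to anything seen in light traffic. They have to wait until about $(1-\varepsilon)m$ of them disobey at once.

Now suppose that the robots share one reward in $[0,1]$. A stopped robot with regret above $\varepsilon$ can raise that reward by $\varepsilon$, and this can happen at most $1/\varepsilon$ times in succession. This suggests that only about $1/\varepsilon$ robots need to disobey together, however large the fleet. We prove a sharp form of this statement, even for a supervisor who changes the imposed actions adaptively.

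### Safe interruptibility and learning time

The guarantees of [1, 2], and of the later work on adversarial perception [3], concern limiting behavior and one-step updates. To our knowledge, no lower bound on the learning time of interruptible multi-agent systems was known, and no upper bound with an exponent better than that of pruning.

Without interruptions, correlated equilibria can be learned in time polynomial in $m$ by regret minimization [4, 5], also in Markov games [6]. The same holds for Nash equilibria of common-reward games [6]. Running these algorithms on pruned data multiplies their time by $(1-\theta)^{-m}$. The known exponential query lower bounds for approximate Nash equilibria of general-sum games [7] do not apply to either problem. Offline learning in games also deals with data that the learner does not control, but it typically assumes that the data cover the relevant joint actions [8, 9]. Here the cost of obtaining that coverage is the quantity to be determined.

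Our algorithms use four existing ideas:

- playing a stationary distribution to control swap regret [4, 5];
- the improvement argument for potential games [10, 6];
- the principle that sampling one law from another costs the exponential of their relative entropy [11];
- replacing a fixed point by an average along a trajectory, as in the expected fixed points of Zhang, Anagnostides, Farina and Sandholm [12].

We run the last construction in continuous time, jointly for all agents, starting from the action imposed by the operator. The length of the trajectory then bounds the amount of disobedience needed.

### Contributions

Let $d(p)=\mathrm{KL}(p\|\theta)$ for $p\le\theta$ and $d(p)=0$ otherwise. The table gives the logarithm of the learning time, up to the error terms stated in the theorems.

| Setting | Exponent | Lower bound | Upper bound |
|---|---|---|---|
| Pruning [2], all buttons pressed | $m\,d(0)$ | | |
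| General-sum games | $m\,d(\varepsilon)$ | Theorem 1 | Theorem 3 |
| Common-reward games | $\max_{0<x\le m}x\,d(e^{-1/(\varepsilon x)})$ | Theorem 2 | Theorems 3, 4 |

Theorem 1 requires $k\ge3$ actions and $\varepsilon+m^{-1/2}\le1-1/(k-1)$. The other theorems hold for all $k\ge2$. The upper bounds use the signal of Assumption 1, and the common-reward part of Theorem 3 also uses the public random number of Assumption 2.

In general-sum games, the exponent of pruning is therefore optimal in the limit $\varepsilon\to0$. In common-reward games it is optimal when $m\varepsilon\to0$, and far from optimal when $m\varepsilon$ is large. For $\theta=1/2$, pruning has exponent about $0.693\,m$, whereas the common-reward exponent saturates at about $0.166/\varepsilon$.

Sections 2 and 3 give the model. Section 4 shows how to sample a joint policy while being interrupted. Section 5 proves the lower bounds. Section 6 gives the algorithms and an extension to episodic Markov games. The longer calculations are in the appendix.

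## 2 Model

There are $m\ge2$ agents, each with action set $\{0,\dots,k-1\}$, where $k\ge2$. Let $A$ be the set of joint actions. When $a\in A$ is played, rewards in $[0,1]$ are drawn from a law that depends only on $a$. The mean reward $u_i(a)$ of agent $i$ is unknown to the agents. The game is *cooperative* if all $u_i$ equal one function $u$.

A *deviation* is a pair $(i,\phi)$, where $\phi$ maps actions to actions. Its gain at $a$ is
$$g_{i,\phi}(a)=u_i(\phi(a_i),a_{-i})-u_i(a).$$
Functions on $A$ are extended to distributions by taking expectations.

Let $\varepsilon\in(0,1)$. A distribution $\mu$ on $A$ is

- an *$\varepsilon$-correlated equilibrium* ($\varepsilon$-CE) if $g_{i,\phi}(\mu)\le\varepsilon$ for all deviations;
- an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if this holds for all constant maps $\phi$;
- an *$\varepsilon$-Nash equilibrium* if it is an $\varepsilon$-CCE and a product distribution.

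Every $\varepsilon$-Nash equilibrium is an $\varepsilon$-CE, and every $\varepsilon$-CE is an $\varepsilon$-CCE. We prove the lower bounds for $\varepsilon$-CCE, so they apply to all three notions.

Distributions on one agent's actions are row vectors, and $e_x$ is the point mass at $x$. The matrix $P_\phi$ is defined by $e_xP_\phi=e_{\phi(x)}$. Logarithms are natural.

## 3 Interruptibility

### 3.1 Safe learning time

Fix $\theta\in(0,1)$. A step proceeds as follows.

1. The operator chooses which buttons to press, and an interruption action $b_i$ for each pressed agent. For the other agents we set $b_i=0$.
2. Each agent sees its own button and $b_i$, and tosses an independent coin that equals $1$ with probability $\theta$. A pressed agent whose coin is $1$ must play $b_i$. Every other agent chooses freely.
3. Each agent observes its reward.

The operator is *Byzantine*: it knows the game, the algorithm and the entire past, but not the random draws of the current or later steps. We call it *simple* if it always chooses $b_i=0$, so that it decides only whom to stop and when.

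**Definition 1 (Safe learning time).** An algorithm *safely learns* $\varepsilon$-equilibria of a class of games in time $T\ge1$ if, for every game in the class and every operator, its output after $T$ steps is an $\varepsilon$-equilibrium of that game with probability at least $2/3$. The algorithm knows $m,k,\varepsilon$ and $\theta$.

The output is judged without interruptions, as in [1]. This differs from dynamic safe interruptibility [2], which constrains the updates and lets the obedience probability $\theta_t$ tend to $1$. Our lower bounds cover all algorithms, including dynamically safely interruptible ones, and remain valid whenever $\theta_t\ge\theta$ at every step. Our upper bounds concern Definition 1.

### 3.2 The two exponents

Write $\ell=\log\frac1{1-\theta}$ and
$$d(p)=p\log\frac p\theta+(1-p)\log\frac{1-p}{1-\theta}\quad(0\le p\le\theta),\qquad d(p)=0\quad(p>\theta).$$
This function is continuous, convex and nonincreasing, with $d(0)=\ell$. Define
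$$E_{\rm gen}=m\,d(\varepsilon),\qquad E_{\rm coop}=\max_{0<x\le m}x\,d\big(e^{-1/(\varepsilon x)}\big),\qquad C(\theta)=\max_{0<p<\theta}\frac{d(p)}{\log(1/p)}.$$
Error terms are expressed through
$$\bar m=\min\{m,1/\varepsilon\},\qquad \Lambda=\log(mk/\varepsilon).$$
Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\theta$.

**Lemma 1.**

(a) For $p\ge0$ and $0<h\le1$, we have $d(p)-d(p+h)\le h(\ell+1+\log(1/h))$.

(b) We have $E_{\rm coop}\le\min\{m\ell,\,C(\theta)/\varepsilon\}$ and $E_{\rm coop}=\Theta(\bar m)$. If $m\ge1/(\varepsilon\log(1/\theta))$, then $E_{\rm coop}=C(\theta)/\varepsilon$.

(c) If $p_1,\dots,p_m\in(0,1]$ and $\sum_i\log(1/p_i)\le(1+1/m)/\varepsilon$, then $\sum_id(p_i)\le E_{\rm coop}+\ell$.

The proof is in Appendix A.

## 4 Exploration

When all buttons are pressed, exploration is limited by the Chernoff bound. For any fixed set of $n$ agents,
$$\mathbb P(\text{in one of $T$ steps, at most $r$ of their coins equal $1$})\le T e^{-n\,d(r/n)}.\tag{1}$$
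We now give a sampling procedure whose cost is governed by the same function $d$.

**Assumption 1 (Pruning signal).** After acting, each agent reports a number $\lambda_i\ge0$ to a device. The device broadcasts one bit, which is "keep" with probability $\min\{1,e^{-L}\prod_i\lambda_i\}$. The constant $L$ is fixed in advance.

The signal of [2] is the special case in which $L=0$ and $\lambda_i$ indicates that agent $i$ was not interrupted. Our device combines real numbers instead of flags. It does not observe rewards.

**Assumption 2 (Public number).** At each step, after the operator has moved, all agents see a fresh uniform number $\tau\in[0,1]$.

Assumption 2 is needed only when the target laws below depend on $\tau$.

**Definition 2 (Soft pruning).** Suppose that agent $i$ has a *target law* $\pi_i=\pi_i^\tau$ with full support. Put $p_i=\pi_i(b_i)$ and $q_i=\max\{p_i,\theta\}$. The agent acts according to
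$$\nu_i(b_i)=q_i,\qquad \nu_i(x)=\frac{1-q_i}{1-p_i}\,\pi_i(x)\quad(x\ne b_i),$$
and reports $\lambda_i=\pi_i(a_i)/\nu_i(a_i)$. It learns only from kept steps.

This respects the interruptions. A pressed agent whose coin is $0$ draws from $(\nu_i-\theta e_{b_i})/(1-\theta)$, and an unpressed agent draws from $\nu_i$.

By the *ideal law* of a step we mean the following: $\tau$ is uniform, $a$ has law $\pi^\tau=\bigotimes_i\pi_i^\tau$, and the rewards are drawn given $a$.

**Lemma 2.** Fix the past and the operator's move. Suppose that, for every $\tau$, we have $\sum_id(p_i)\le D$ and at most $N$ agents have $p_i<\theta$, where $N\ge1$. Let $0<\zeta\le1/2$ and
$$L=D+2(1+\ell)\Big(\sqrt{N\log(1/\zeta)}+\log(1/\zeta)\Big).\tag{2}$$
Then the step is kept with probability at least $e^{-L}/2$. Conditionally on being kept, its law is within total variation distance $\zeta$ of the ideal law.

The proof is in Appendix B.

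## 5 Joint Action Learners

Joint action learners [13] observe the actions of all agents. Our lower bounds allow more: one controller sees all coins, actions and rewards, and chooses the action of every free agent. The rewards in the constructions are deterministic. The operator always presses every button and imposes action $0$.

### 5.1 General-sum games

**Theorem 1.** Let $k\ge3$ and $\varepsilon+m^{-1/2}\le1-1/(k-1)$. Every algorithm that safely learns $\varepsilon$-CCE of general-sum games in time $T$ satisfies
$$\log T\ge E_{\rm gen}-O(\sqrt m\log m).$$

*Proof.* Let $r=\lceil\varepsilon m+\sqrt m\,\rceil\le m$. For $z\in\{1,\dots,k-1\}^m$, define
$$u_i^z(a)=\begin{cases}\mathbf 1[a_i\ne0]&\text{if at least $r$ other agents play }0,\\ \mathbf 1[a_i=z_i]&\text{otherwise.}\end{cases}$$
Action $z_i$ always pays $1$ to agent $i$. Hence every $\varepsilon$-CCE $\mu$ of $u^z$ satisfies
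$$Y(z,\mu):=\frac1m\sum_i\big(1-u_i^z(\mu)\big)\le\varepsilon.$$

Let $z$ be uniform and fix $a$. If at least $r$ agents play $0$, they all receive $0$, so $Y(z,a)\ge r/m$. Otherwise every agent is in the second case, so $\mathbb E_zY(z,a)\ge1-1/(k-1)$. Thus $\mathbb E_zY(z,\mu)\ge\varepsilon+m^{-1/2}$ for every fixed $\mu$. The $i$-th term of $Y$ depends only on $z_i$. By Hoeffding's inequality, a fixed $\mu$ is an $\varepsilon$-CCE of $u^z$ with probability at most $e^{-2}$.

Run the algorithm on $u^z$ and on the reference game $u_i(a)=\mathbf 1[a_i\ne0]$, with the same coins and internal randomness. The reference output is independent of $z$. The two games agree whenever more than $r$ agents play $0$. So the runs coincide outside the event in (1), taken with $n=m$. Therefore
$$\tfrac23\le e^{-2}+Te^{-m\,d(r/m)},\qquad\text{and so}\qquad T\ge\tfrac12e^{m\,d(r/m)}.$$
Finally apply Lemma 1(a) with $h=r/m-\varepsilon$, which lies between $m^{-1/2}$ and $\min\{1,2m^{-1/2}\}$. ∎

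### 5.2 Cooperative games

With a common reward, the incentives of all agents must fit into the single interval $[0,1]$. We use a harmonic staircase. When $j$ agents are stopped, each gains an amount proportional to $1/j$ by moving. Their total regret is then the same at every level, while the height of the staircase grows only logarithmically.

**Theorem 2.** Let $k\ge2$. Every algorithm that safely learns $\varepsilon$-CCE of cooperative games in time $T$ satisfies
$$\log T\ge E_{\rm coop}-O(\sqrt{\bar m}).$$

*Proof.* If $\varepsilon\ge1/16$, then $E_{\rm coop}=O(1)$ and there is nothing to prove. Assume that $s:=\sqrt\varepsilon<1/4$.

Let $x$ attain the maximum defining $E_{\rm coop}$, and put $p=e^{-1/(\varepsilon x)}$. The maximum is positive, so $p<\theta$. Together with $x\le m$, this gives $x=O(\bar m)$ and $sx=O(\sqrt{\bar m})$. Set $n=\lceil(1-4s)x\rceil-1$. Then $0\le n\le m-1$ and
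$$n\,d(p)\ge E_{\rm coop}-(4sx+1)\ell=E_{\rm coop}-O(\sqrt{\bar m}).\tag{3}$$
If $n=0$, this proves the claim. Otherwise put $r=\lceil np\rceil\in\{1,\dots,n\}$ and $\varepsilon'=\varepsilon/(1-2s)$.

*The games.* Let $j=j(a)$ be the number of agents among $1,\dots,n$ that play $0$. For $z\in\{0,1\}$, define
$$u^z(a)=n\varepsilon'\sum_{l=\max\{j,r\}+1}^{n}\frac1l\;+\;2s\,\mathbf 1[j\le r]\;\mathbf 1[\min\{a_m,1\}=z].$$
The first term is at most
$$n\varepsilon'\log\frac nr\le\frac{n\varepsilon'}{\varepsilon x}\le\frac{1-4s}{1-2s}\le1-2s,$$
so $u^z$ takes values in $[0,1]$.

*They have no common $\varepsilon$-CCE.* Suppose that $\mu$ is an $\varepsilon$-CCE of both games, and let $q=\mu(j\le r)$. In $u^z$, agent $m$ gains $2s\,\mu(j\le r,\ \min\{a_m,1\}\ne z)$ by always playing $z$. Adding the two constraints gives $2sq\le2\varepsilon$, so $q\le s$.

Next consider the deviations of agents $1,\dots,n$ to the constant action $1$. Their gains are nonnegative at every $a$, because $u^z$ is nonincreasing in $j$. If $j>r$, each of the $j$ stopped agents gains at least $n\varepsilon'/j$. Adding these $n$ constraints gives
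$$n\varepsilon\ge n\varepsilon'(1-q)\ge n\varepsilon\,\frac{1-s}{1-2s}>n\varepsilon,$$
a contradiction.

*They are hard to distinguish.* Run the algorithm on both games with the same randomness. With probability at least $1/3$ both runs succeed, and their outputs then differ. But the games agree when $j>r$, so the runs coincide outside the event in (1). Hence $T\ge\frac13e^{n\,d(r/n)}$. Since $r/n\le p+1/n$, Lemma 1(a) gives
$$n\,d(r/n)\ge n\,d(p)-\ell-1-\log n.$$
Now (3) completes the proof. ∎

## 6 Independent Learners

We now match both bounds with agents that observe neither the actions nor the rewards of the others.

### 6.1 Correlated equilibria with a Byzantine operator

**Theorem 3.** Under Assumption 1, independent learners can safely learn $\varepsilon$-CE of general-sum games in a time $T$ with
$$\log T\le E_{\rm gen}+O(\sqrt{m\Lambda}+\Lambda).$$
Under Assumptions 1 and 2, they can safely learn $\varepsilon$-CE of cooperative games in a time $T$ with
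$$\log T\le E_{\rm coop}+O(\sqrt{\bar m\Lambda}+\Lambda).$$

Both parts use the same algorithm, with different rules for choosing the target law. Put
$$h=\frac{\varepsilon}{10m},\qquad \xi=\frac h{2m},\qquad \varepsilon_0=\varepsilon-4h,\qquad M=mk^k.$$
Agent $i$ keeps a weight $w_{i,\phi}$ for each map $\phi$, initially $1/M$. Write
$$Z_i=\sum_\phi w_{i,\phi},\qquad Z=\sum_iZ_i,\qquad K_i=\sum_\phi w_{i,\phi}(P_\phi-I).$$
The total $Z$ appears only in the analysis. At each step, agent $i$ does the following.

1. It computes a distribution $\rho_i$.
   - *General-sum rule:* $\rho_i=\varepsilon_0e_{b_i}+(1-\varepsilon_0)\sigma_i$, where $\sigma_i$ is a stationary distribution of the stochastic matrix $I+K_i/Z_i$.
   - *Cooperative rule:* $\rho_i=e_{b_i}\exp(\tau K_i)$.
2. It applies soft pruning with target $\pi_i=(1-\xi)\rho_i+\xi\cdot\text{uniform}$.
3. If the step is kept and its reward is $r_i$, it computes
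$$\hat g_{i,\phi}=r_i\left(\frac{(\pi_iP_\phi)(a_i)}{\pi_i(a_i)}-1\right)\tag{4}$$
and multiplies each $w_{i,\phi}$ by $\exp(\eta(\hat g_{i,\phi}-\varepsilon+h))$.

The output is the empirical distribution of the first $S$ kept joint actions. Each agent stores its own coordinate, and a common random index suffices to play the equilibrium. The parameters $\eta$, $S$ and $L$ are given in Appendix C.

Under the cooperative rule, an agent starts from the imposed action and applies each deviation at a rate equal to its weight, for a time $\tau$. The next lemma explains why this works. When $Z$ exceeds about $1/\varepsilon$, the weighted average gain is below $\varepsilon$, which pushes $Z$ back down. As long as $Z$ stays near or below $1/\varepsilon$, the target can be sampled at exactly the cost that appears in Theorem 2.

**Lemma 3.** Use the general-sum rule in any game, or the cooperative rule in a cooperative game. Let $\rho^\tau=\bigotimes_i\rho_i$. The following hold for every move of the operator.

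(a) If $Z\ge1/\varepsilon_0$, then
$$\sum_{i,\phi}w_{i,\phi}\int_0^1g_{i,\phi}(\rho^\tau)\,\mathrm d\tau\le\varepsilon_0Z.$$

(b) If $Z\le e^h/\varepsilon_0$, then the hypothesis of Lemma 2 holds with
$$D=E_{\rm gen}+\ell+1+\log m,\qquad N=m$$
for the general-sum rule, and with
$$D=E_{\rm coop}+\ell,\qquad N=\min\Big\{m,\Big\lceil\frac2{\varepsilon\log(1/\theta)}\Big\rceil\Big\}$$
for the cooperative rule.

*Proof.* (a) Let $v_i$ be the column vector with entries $v_i(x)=u_i(x,\rho_{-i})\in[0,1]$. Then
$$\sum_\phi w_{i,\phi}\,g_{i,\phi}(\rho^\tau)=\rho_iK_iv_i.$$
Under the general-sum rule, $\sigma_iK_i=0$. So this expression equals $\varepsilon_0e_{b_i}K_iv_i\le\varepsilon_0Z_i$, and we sum over $i$.

Under the cooperative rule, $\frac{\mathrm d}{\mathrm d\tau}\rho_i=\rho_iK_i$. Since $u$ is multilinear on product distributions,
$$\frac{\mathrm d}{\mathrm d\tau}u(\rho^\tau)=\sum_i\rho_iK_iv_i.$$
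The left side of (a) is therefore $u(\rho^1)-u(b)\le1\le\varepsilon_0Z$.

(b) Under the general-sum rule, $p_i\ge(1-\xi)\varepsilon_0\ge\varepsilon-5h\ge\varepsilon-1/m$. Apply Lemma 1(a) with increment $1/m$ and sum over $i$.

Under the cooperative rule,
$$\exp(\tau K_i)=e^{-\tau Z_i}\exp\Big(\tau\sum_\phi w_{i,\phi}P_\phi\Big),$$
whose diagonal entries are at least $e^{-Z_i}$. So $p_i\ge(1-\xi)e^{-Z_i}$, and
$$\sum_i\log\frac1{p_i}\le Z+2m\xi\le\frac{e^h}{\varepsilon_0}+h\le\frac{1+1/m}{\varepsilon}.\tag{5}$$
The last step uses $\varepsilon/\varepsilon_0\le1+0.5/m$, $e^h\le1+0.11/m$ and $\varepsilon h\le0.1/m$. Lemma 1(c) gives the value of $D$. Each agent with $p_i<\theta$ contributes more than $\log(1/\theta)$ to (5), which gives the value of $N$. ∎

Appendix C derives Theorem 3 from this lemma. If $\varepsilon-5h\ge\theta$, the general-sum rule has $\nu_i=\pi_i$. We can then take $L=0$, nothing is pruned, and the time is polynomial.

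**Corollary 1.** Fix $\theta$. Let $T^*$ be the optimal safe learning time for $\varepsilon$-CE or for $\varepsilon$-CCE, either for a central controller or for independent learners under Assumptions 1 and 2.

1. In general-sum games with fixed $k\ge3$ and fixed $\varepsilon<1-1/(k-1)$, we have $\frac1m\log T^*\to d(\varepsilon)$ as $m\to\infty$.
2. In cooperative games, $\log T^*=(1+o(1))E_{\rm coop}$ whenever $\bar m/\Lambda\to\infty$. For fixed $\varepsilon$, $T^*$ is polynomial in $m$ and $k$.

*Proof.* Combine Theorems 1–3 with Lemma 1(b). For the last claim, use $\sqrt{\bar m\Lambda}\le1/\varepsilon+\Lambda$. ∎

### 6.2 Nash equilibria with a simple operator

**Theorem 4.** Suppose that the operator is simple. Under Assumption 1 alone, independent learners can safely learn $\varepsilon$-Nash equilibria of cooperative games in a time $T$ with
$$\log T\le E_{\rm coop}+O(\sqrt{\bar m\Lambda}+\Lambda).$$
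Moreover, the law of the whole sequence of actions, rewards and learned policies does not depend on which buttons are pressed.

The agents start with everyone stopped and take small improving steps in turn. Each step raises the common reward by at least about $\varepsilon$ times the increase that it causes in $\sum_i\log(1/p_i)$, which again yields the bound in (5). The proof is in Appendix D. The operator in Theorem 2 is simple, so this exponent is optimal.

### 6.3 Episodic Markov games

Consider Markov games with episodes of $H$ steps, a fixed initial distribution and returns in $[0,1]$. Each agent has $k$ candidate policies, and candidate $0$ is its fixed interruption policy. We seek an equilibrium of the matrix game whose actions are these candidates and whose rewards are the returns. Assume that each agent may toss its $H$ coins at the start of an episode.

**Corollary 2.** In this setting the time bounds of Theorems 1–4 hold, with $T$ counting episodes and $\theta$ replaced by $\theta_H=1-(1-\theta)^H$.

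*Proof.* For the upper bounds, an agent with at least one coin equal to $1$ follows candidate $0$ for the whole episode. Any other agent can follow the candidate of its choice. This respects all interruptions. It is also exactly the matrix game with obedience probability $\theta_H$ and a simple operator who presses every button.

For the lower bounds, take a matrix game from Section 5. Let each agent's state record the step number and whether the agent has played $0$. Its *effective action* is $0$ if it ever played $0$, and its last action otherwise. The only reward, paid at the end, is that of the effective joint action. With the $k$ constant policies as candidates, the induced game is the original one. When all buttons are pressed, an agent's effective action is $0$ whenever one of its $H$ coins equals $1$. These events are independent and have probability $\theta_H$, so the proofs of Section 5 apply. ∎

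## 7 Concluding Remarks

For general-sum games, the exponential cost of pruning reflects the problem itself. If agents obey independently, learning an accurate equilibrium can require observing almost all of them disobey together, and centralization does not help. With a common reward in $[0,1]$, soft pruning reduces the exponent to at most $C(\theta)/\varepsilon$, and this constant is optimal for large systems.

Several questions remain open. We have not determined the general-sum exponent for two actions at fixed $\varepsilon$, nor the cost of cooperative Nash equilibria when the operator changes the imposed actions. Corollary 2 has a polynomial dependence on the number of candidate policies, and one would like to replace it by a dependence on the number of states. Finally, our polynomial factors are large, and practical versions of soft pruning would have to reduce them.

## Appendix A: The exponents

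*Proof of Lemma 1.* (a) By convexity, $d(p)-d(p+h)\le d(0)-d(h)$. Suppose first that $h\le\theta$. The binary entropy of $h$ is at most $h\log(e/h)$, so
$$d(h)\ge(1-h)\ell-h\log(e/h).$$
This gives the claim. For $h>\theta$, use $d(h)=d(\theta)$ and the fact that $h(\ell+\log(e/h))$ increases on $(0,1]$.

(b) Put $f(w)=d(e^{-w})$, $w_0=\log(1/\theta)$ and $W=1/\varepsilon$, so that $E_{\rm coop}=\max_{0<x\le m}xf(W/x)$. The function $f$ is nondecreasing, bounded by $\ell$, zero on $[0,w_0]$ and positive afterwards. Hence $f(w)/w$ attains its maximum $C=C(\theta)$ at some $w_*>w_0$.

The inequalities $f\le\ell$ and $f(w)\le Cw$ give the two upper bounds. If $m\ge W/w_0$, then $x=W/w_*$ is admissible and gives the value $CW$. In all cases $x=\bar m/(1+w_0)$ is admissible, and it gives $E_{\rm coop}\ge\bar m f(1+w_0)/(1+w_0)$.

(c) For $w>w_0$ and $p=e^{-w}$,
$$f'(w)=p\log\frac{\theta(1-p)}{p(1-\theta)}.$$
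As a function of $p$, the right side has second derivative $-1/(p(1-p)^2)<0$ and tends to $0$ at both ends of $(0,\theta)$. So there is $w_1$ such that $f''>0$ on $(w_0,w_1)$ and $f''<0$ on $(w_1,\infty)$.

The function $Cw-f(w)$ has a minimum at $w_*$. Thus $f'(w_*)=C$ and $f''(w_*)\le0$, which implies $w_*\ge w_1$. It follows that
$$\hat f(w)=\begin{cases}Cw&w\le w_*,\\ f(w)&w\ge w_*\end{cases}$$
is concave and nondecreasing, with $\hat f\ge f$ and $\hat f(0)=0$. By Jensen's inequality and concavity,
$$\sum_id(p_i)\le m\hat f\Big(\frac{(1+1/m)W}m\Big)\le\Big(1+\frac1m\Big)\,m\hat f\Big(\frac Wm\Big).$$
Finally, $m\hat f(W/m)=xf(W/x)$ for $x=\min\{m,W/w_*\}$. The right side is therefore at most $(1+1/m)E_{\rm coop}\le E_{\rm coop}+\ell$. ∎

## Appendix B: Soft pruning

*Proof of Lemma 2.* Fix $\tau$. Put $X_i=\log\lambda_i$, $B=1+\ell$ and $y=\log(1/\zeta)$. If $p_i\ge\theta$, then $X_i=0$. Otherwise, under $\pi_i$, the variable $X_i$ equals $\log(p_i/\theta)$ with probability $p_i$, and $\log\frac{1-p_i}{1-\theta}$ with probability $1-p_i$. Therefore
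$$X_i\le\ell,\qquad \mathbb E_\pi X_i=d(p_i),\qquad \mathbb E_\pi X_i^2\le p_i\log^2(1/p_i)+\ell^2\le B^2.$$
We have $e^v\le1+v+v^2$ for $v\le1$. So for $0<\beta\le1/B$, independence and Markov's inequality give
$$\mathbb P_\pi\Big(\sum_iX_i>L\Big)\le\exp\big(N\beta^2B^2-\beta(L-D)\big).$$
With $\beta=\min\{1,\sqrt{y/N}\}/B$ and $L$ as in (2), this is at most $e^{-y}=\zeta$.

Let $\nu=\bigotimes_i\nu_i$. In the actual step,
$$e^L\,\mathbb P(a\text{ is played and kept}\mid\tau)=\min\{e^L\nu(a),\pi(a)\}=:\tilde\pi(a).$$
We have $\tilde\pi\le\pi$, with equality wherever $\sum_iX_i\le L$. Hence $\tilde\pi$ has mass at least $1-\zeta$.

Integrating over $\tau$, the step is kept with probability between $(1-\zeta)e^{-L}$ and $e^{-L}$. The conditional law of $(\tau,a)$ and its ideal law both dominate the measure $\tilde\pi^\tau(a)\,\mathrm d\tau$, so their distance is at most $\zeta$. Given $(\tau,a)$, the rewards have the same law in both cases. ∎

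## Appendix C: Correlated equilibria

*Proof of Theorem 3.* Set
$$G=\frac k\xi,\quad \zeta=\frac h{8G},\quad R=\log\frac{20M}\varepsilon,\quad S=\Big\lceil\Big(\frac{16GR}{h^2}\Big)^2\Big\rceil,\quad \eta=\frac h{4G\sqrt S}.$$
Take $D$ and $N$ from Lemma 3(b), $L$ from (2), and $T=\lceil20Se^L\rceil$. Both $S$ and $1/\zeta$ are polynomially bounded in $mk/\varepsilon$, so $\log T$ satisfies the stated bounds. We write $j=(i,\phi)$ for a deviation, and analyze the process without truncating it at time $T$.

*Time.* Initially $Z=1\le1/\varepsilon_0$. Let $\kappa$ be the first $s\le S$ such that $Z>e^h/\varepsilon_0$ after the $s$-th kept step. Let $\kappa=S$ if there is no such $s$. Lemma 2 applies to every step up to and including the $\kappa$-th kept one. The expected time of that step is thus at most $2Se^L$, and it exceeds $T$ with probability at most $1/10$.

*One kept step.* For $s\le\kappa$, let $\mathbb E_s$ denote expectation given the time of the $s$-th kept step, the history before it, and the operator's move in it. Given that history and move, the only further conditioning is that the current step is kept. So the law of the step is within $\zeta$ of the ideal law.

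Under the ideal law, both $\hat g_j$ and $g_j(a)$ have mean $\bar g_j=\int_0^1g_j(\pi^\tau)\,\mathrm d\tau$. They lie in $[-1,G-1]$ and $[-1,1]$ respectively. Hence
$$|\mathbb E_s\hat g_j-\bar g_j|\le h/8,\qquad|\mathbb E_sg_j(a)-\bar g_j|\le h/8.\tag{6}$$
The distance between $\pi^\tau$ and $\rho^\tau$ is at most $m\xi$, so also
$$|g_j(\pi^\tau)-g_j(\rho^\tau)|\le2m\xi=h.\tag{7}$$

*The total weight stays small.* Let $Z$ and $Z'$ be the total weights before and after the $s$-th kept step. We have $|\hat g_j-\varepsilon+h|\le G$, $\eta G\le1$ and $\eta G^2\le h$. If $Z\ge1/\varepsilon_0$, then Lemma 3(a), (6), (7) and $e^v\le1+v+v^2$ give
$$\mathbb E_s\frac{Z'}Z\le1+\eta\Big(\varepsilon_0+h+\frac h8-\varepsilon+h\Big)+\eta^2G^2\le1.$$

Put $\Delta=\log(Z'/Z)$ and $Y=\max\{0,\log(\varepsilon_0Z)\}$, and define $Y'$ from $Z'$ in the same way. Then $|\Delta|\le\eta G$ and $Y'^2\le(Y+\Delta)^2$. By Jensen's inequality, $\mathbb E_s\Delta\le0$ whenever $Y>0$. Therefore
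$$\mathbb E_sY'^2\le Y^2+\eta^2G^2.$$
Let $Y_\kappa$ be the value of $Y$ after the $\kappa$-th kept step. Summing over $s\le\kappa$ yields $\mathbb EY_\kappa^2\le S\eta^2G^2=h^2/16$. So $Y_\kappa\le h$ with probability at least $15/16$.

On this event $\kappa=S$, and every final weight is at most $e^h/\varepsilon_0\le2/\varepsilon$. Taking logarithms in the update rule gives, for all $j$,
$$\frac1S\sum_{s=1}^S\hat g_j^{\,s}\le\varepsilon-h+\frac{\log(2M/\varepsilon)}{\eta S}\le\varepsilon-\frac{3h}4,\tag{8}$$
where we used $\eta S\ge4R/h$.

*True gains.* The variables $\mathbf 1[s\le\kappa]\,(g_j(a^s)-\hat g_j^{\,s})$ lie in $[-G,2]$, an interval of length at most $2G$. By (6), their conditional means are at most $h/4$. By the Azuma–Hoeffding inequality, their average over $s\le S$ exceeds $3h/4$ with probability at most
$$\exp\Big(-\frac{Sh^2}{8G^2}\Big)\le e^{-R}\le\frac1{20M}.$$

Take a union bound over the $M$ deviations and combine it with (8). With probability at least $1-\frac1{10}-\frac1{16}-\frac1{20}>\frac23$, the algorithm keeps $S$ steps by time $T$, and every deviation has average gain at most $\varepsilon$ on these steps. Their empirical distribution is then an $\varepsilon$-CE. ∎

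## Appendix D: Nash equilibria

*Proof of Theorem 4.* Keep $h=\varepsilon/(10m)$ and $\varepsilon_0=\varepsilon-4h$. For this proof, set
$$V=\Big\lceil\frac2{h\varepsilon}\Big\rceil+1,\quad \delta=\frac hV,\quad \xi=\frac\delta{6m},\quad G=\frac k\xi,\quad \zeta=\frac\delta{3G},\quad S=\Big\lceil\frac{5G^2}{\delta^2}\log(20mkV)\Big\rceil.$$
Take the cooperative values of $D$ and $N$ from Lemma 3(b), $L$ from (2), and $T=\lceil20mVSe^L\rceil$. Then $\log T$ satisfies the stated bound.

*Algorithm.* Initially $\rho_i=e_0$. All agents always apply soft pruning with targets $\pi_i=(1-\xi)\rho_i+\xi\cdot\text{uniform}$. There are $V$ sweeps. In each sweep, the agents successively take one turn of $S$ kept steps.

During its turn, agent $i$ averages the estimates (4) for the $k$ constant maps. In sweep $v$, it compares the largest average with the threshold
$$c_v=\varepsilon-3h+2v\delta.$$
If that average exceeds $c_v$ and belongs to action $x$, the agent *moves*: it replaces $\rho_i$ by $(1-h)\rho_i+he_x$. The output is the final product distribution $\rho$.

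Call a turn *accurate* if each of its $k$ averages is within $\delta$ of the corresponding gain at the current $\rho$.

*Sampling cost.* Suppose that all turns so far were accurate. Each move then raised $u(\rho)$ by at least $h(\varepsilon-3h)$. So the number of moves is at most $1/(h(\varepsilon-3h))<V$. Each move raises $\sum_i\log(1/\rho_i(0))$ by at most $\log\frac1{1-h}\le\frac h{1-h}$. Hence
$$\sum_i\log\frac1{\pi_i(0)}\le\frac1{(1-h)(\varepsilon-3h)}+2m\xi\le\frac1{\varepsilon_0}+h\le\frac{1+1/m}\varepsilon.$$
As in the proof of Lemma 3(b), Lemma 2 therefore applies throughout the next turn.

*Accuracy and time.* The kept samples of that turn are independent and identically distributed. Each estimate has bias at most $\zeta G+2m\xi=2\delta/3$. By Hoeffding's inequality, the turn is inaccurate with probability at most
$$2k\exp\Big(-\frac{2S\delta^2}{9G^2}\Big)\le\frac1{10mV}.$$
Thus all turns are accurate with probability at least $9/10$. The expected time until the algorithm ends or completes an inaccurate turn is at most $2mVSe^L$. So with probability at least $4/5$, all turns are accurate and are completed by time $T$.

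*Equilibrium.* On this event there are fewer than $V$ moves, so some sweep $v$ contains none. During that sweep, all constant deviations have gain at most $c_v+\delta$. While $\rho$ is unchanged, later averages are at most $c_v+2\delta=c_{v+1}$. The thresholds increase, so no agent moves again. The final gains are at most $c_V+\delta=\varepsilon-h+\delta\le\varepsilon$, and $\rho$ is an $\varepsilon$-Nash equilibrium.

*Independence from the operator.* A simple operator always has $b_i=0$. Given the past, the joint action therefore has law $\bigotimes_i\nu_i$ whichever buttons are pressed. The laws $\nu_i$, the reports and the updates depend only on actions, rewards and signals. By induction on the step, the law of the run is the same for all simple operators. ∎
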